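# On Fair Selection across Budgets in the Presence of Arbitrary Noise and Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidates are selected from noisy estimates of their quality, a fairness mechanism such as the four-fifths rule may raise the utility at some selection budgets and lower it at others. We ask whether the losses can outweigh the gains. In our model the groups share a quality distribution, each group has an arbitrary law for its additive estimation error, and the utility is averaged over budgets $\alpha$ with a weight $\omega$. We prove that the four-fifths rule does at least as well as group-oblivious selection, for all group sizes and error laws, if and only if the quality distribution is self-decomposable and $\alpha/\omega(\alpha)$ is concave. This covers normal, gamma, lognormal and Pareto qualities with the uniform weight. For demographic parity and total selected quality, the exact condition is weaker: the characteristic function of the quality must have nonincreasing modulus. When that condition fails, demographic parity between two groups still keeps two thirds of the group-oblivious advantage over a lottery. We find the sharp constant for any number of groups of any sizes.

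## 1. Introduction

**Fairness mechanisms under differential variance.** Employers and admission committees rarely assess all demographic groups with the same accuracy. Emelianov, Gast, Gummadi and Loiseau [1, 2] call this phenomenon *differential variance*. They compare the *group-oblivious* algorithm, which selects the fraction $\alpha$ of candidates with the best estimates, with its version constrained by the *$\gamma$-rule*, which keeps the ratio of the two selection rates between $\gamma$ and $1/\gamma$. The four-fifths rule is $\gamma=0.8$ and demographic parity is $\gamma=1$. For a common normal quality and unbiased normal errors, they prove that the constraint does not lower the utility at any budget $\alpha$.

**Gains at some budgets, losses at others.** This conclusion is fragile. If the groups differ in bias as well as in variance, demographic parity strictly lowers the utility on an interval of budgets [1, Theorem 3]. Losses also appear in simulations with non-normal qualities [1, Section 5.1].

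A fairness rule, however, is fixed once and then applied at many budgets. The same is true of a ranked list that different users cut at different depths. This raises a question that, to our knowledge, has not been asked: *when the effect of a fairness mechanism is added up over all budgets, can the losses exceed the gains?*

**Our model and overview of our results.** We keep the additive model of [1] with a group-independent quality distribution, and we drop both normality assumptions. Errors may be biased, skewed, discrete or heavy-tailed, in a different way for each group.

The answer depends on a classical property. A random variable $W$ is *self-decomposable* if, for every $b>1$, there is a variable $R$ independent of $W$ such that $bW$ has the law of $W+R$. These laws form Lévy's class $L$, the limits of normalized sums of independent, individually negligible terms. They include the normal, gamma, Laplace, logistic, Student, lognormal and Pareto laws [11, 12].

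- If the quality is self-decomposable and the weight on budgets satisfies a concavity condition, the $\gamma$-rule never loses on average, whatever the errors. The same holds for reserved seats with any number of groups (Theorem 1).
- For every $\gamma\in(0,1)$, both conditions are necessary (Theorem 2).
- For demographic parity and total quality, we compute the gain exactly and characterize the qualities for which it is always nonnegative (Theorem 3). We also find the worst case over all qualities (Theorem 4).
- With the normal errors of [1], demographic parity improves the budget-averaged total quality for every unimodal quality distribution (Theorem 5).

**Organization of the paper.** Section 2 sets up the model. Section 3 treats arbitrary qualities and errors. Section 4 specializes to normal errors and to normal qualities, and Section 5 concludes. Proofs that are only sketched in the text are given in full in the appendix.

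**Related work.** The closest results are those of [1, 2], which concern a fixed budget with normal qualities and errors. Group-dependent precision goes back to Phelps [3]. It has since been combined with access barriers [4], strategic candidates [5] and fair ranking [6]. Bachmat and Livni Navon [7] bound the price of several fairness notions when a calibrated predictor is more informative for one group. Their baseline maximizes predicted utility, whereas ours sorts raw estimates.

Kleinberg and Raghavan [8] showed that the Rooney rule can raise utility under implicit bias. Celis, Mehrotra and Vishnoi [9] extended this to rankings, with the same prefix constraints that we use. In those models the bias preserves the order within each group, so proportional selection is asymptotically optimal. With noise, this is no longer the case. Chambers and Healy [10] give characterizations in a similar spirit to ours, for a different property: the posterior mean lying between the prior mean and the signal.

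Several of our tools are borrowed. Theorem 1 differentiates a data-processing inequality, as in de Bruijn's identity, and uses the convexity criterion of Latała and Oleszkiewicz [13]. Theorem 2 follows the classical route from a positive maximum principle to a Lévy exponent. The exponent that appears is that of the driving process of Jurek and Vervaat [14]. Theorem 4 uses a small-ball inequality of the type found in [15, 16]. We claim no novelty for that inequality, and prove it by the method of Motzkin and Straus [17].

## 2. Model and selection algorithms

### 2.1. The model of selection with arbitrary errors

We work directly in the large-population limit of [1]. There are $K\ge2$ groups, with masses $p_G>0$ summing to one. In every group the quality has the law of a variable $W$. Throughout, $W$ has a density and $\mathrm E|W|^q<\infty$ for some $q>1$. Its mean is $\mu$. The estimate of a $G$-candidate is
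$$\widehat W_G=W+N_G,$$
where the error $N_G$ is independent of $W$ and has an arbitrary law. The errors of [1] are $N_G\sim\mathcal N(-\beta_G,\sigma_G^2)$.

Shifting $W$ changes no selection, so **we take $\mu=0$ in all proofs**.

### 2.2. Selection algorithms

A vector of *reserves* $\ell$ satisfies $0\le \ell_G\le p_G$. At budget $\alpha\in(0,1)$, the corresponding algorithm first takes the best-estimated mass $\ell_G\alpha$ of each group $G$. It gives the remaining seats to the best remaining estimates. We write $\mathcal U^\ell(\alpha)$ for the mean quality of the selected candidates.

The group-oblivious algorithm (obl) is $\ell=0$, and demographic parity (dp) is $\ell=p$. For two groups $A$ and $B$, the $\gamma$-fair group-oblivious algorithm of [1], which we call the $\gamma$-rule, is
$$\ell_A=\frac{\gamma p_A}{p_B+\gamma p_A},\qquad \ell_B=\frac{\gamma p_B}{p_A+\gamma p_B}.$$

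### 2.3. Utility across budgets

A *weight* is a continuous function $\omega:[0,1]\to[0,\infty)$ that is not identically zero. The average gain from the reserves is
$$\Delta^\ell_\omega=\int_0^1\big(\mathcal U^\ell(\alpha)-\mathcal U^{\rm obl}(\alpha)\big)\,\omega(\alpha)\,d\alpha .$$
We put $v(\alpha)=\omega(\alpha)/\alpha$. We call $\omega$ **admissible** if $v>0$ on $(0,1)$ and $1/v$ is concave there. For example, $\omega(\alpha)=\alpha^s$ is admissible for $0\le s\le1$.

The weight $\omega=1$ averages the utility of [1] uniformly. The weight $\omega(\alpha)=\alpha$ averages the *total* selected quality. For this second weight we also write
$$\mathcal T^\ell=\int_0^1\alpha\,\big(\mathcal U^\ell(\alpha)-\mu\big)\,d\alpha ,$$
which is the average advantage of the algorithm over a lottery.

### 2.4. Reduction to a ranking problem

Let $z_G(y)=p_G\mathrm P(\widehat W_G>y)$. The vector $\mathbf z(y)$ lies in the box $\mathcal B=\prod_G[0,p_G]$. For $\mathbf z\in\mathcal B$ and a proper subset $S$ of the groups, possibly empty, define
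$$z=\sum_Gz_G,\qquad a_S=\frac{\sum_{G\notin S}z_G}{1-\sum_{G\in S}\ell_G},\qquad a=\max_Sa_S,$$
$$r_G=\min\{a,\;z_G/\ell_G\},\qquad V_G(\mathbf z)=\int_z^{r_G}v(\alpha)\,d\alpha ,$$
with $r_G=a$ when $\ell_G=0$. Since $\ell\le p$ and $a\ge z$, the numbers $z$, $a$ and $r_G$ all lie between $\min_Hz_H/p_H$ and $\max_Hz_H/p_H$.

**Lemma 1.** *A $G$-candidate with estimate $y$ is selected exactly at the budgets $\alpha>r_G(\mathbf z(y))$, up to null sets. Consequently,*
$$\Delta^\ell_\omega=-\sum_Gp_G\,\mathrm E\big[(W-\mu)\,V_G(\mathbf z(\widehat W_G))\big].\tag{1}$$

*Proof.* The candidate gets a reserved seat when $z_G<\ell_G\alpha$. Otherwise, the candidate is selected when the better candidates without a reserved seat do not fill the open seats, that is, when $\sum_H\max(z_H,\ell_H\alpha)<\alpha$. We have
$$\sum_H\max(z_H,\ell_H\alpha)=\max_{S}\Big(\alpha\sum_{H\in S}\ell_H+\sum_{H\notin S}z_H\Big),\tag{2}$$
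where $S$ now ranges over all subsets. If $\sum_H\ell_H<1$, the second condition is therefore $\alpha>a$. If $\sum_H\ell_H=1$, there are no open seats, and $a\ge z_G/\ell_G$ (take $S$ to be all groups but $G$). This proves the first claim.

By Hölder's inequality, the total of $|W|$ over a selection of mass $\alpha$ is at most $\|W\|_q\,\alpha^{1-1/q}$. Fubini's theorem thus gives
$$\int_0^1\mathcal U^\ell\omega\,d\alpha=\sum_Gp_G\,\mathrm E\Big[W\int_{r_G(\mathbf z(\widehat W_G))}^1v\Big].\tag{3}$$
For $\ell=0$ we have $r_G=z$, and subtracting gives (1). ∎

Thus $r_G$ is the candidate's position in a ranking, and (3) is the utility of that ranking. The discount at position $r$ is $\log(1/r)$ for $\omega=1$, and $1-r$ for $\omega(\alpha)=\alpha$.

## 3. Analysis of the general model

### 3.1. Reserves do not lose on average when the quality is self-decomposable

**Theorem 1.** *Assume that $W$ is self-decomposable and that $\omega$ is admissible. Then $\Delta^\ell_\omega\ge0$ for any number of groups, any group sizes, any error laws and any reserves $\ell$.*

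The proof rests on the fact that $V=(V_G)_G$ is the gradient of a convex measure of disparity between the groups.

**Lemma 2.** *Assume that $1/v$ extends to a positive, continuous and concave function on $[0,1]$. Then there is a continuous function $C$ on $\mathcal B$ with $C(0)=C(p)=0$ such that*
$$V(\mathbf z)\cdot(\mathbf z'-\mathbf z)\le C(\mathbf z')-C(\mathbf z)\qquad\text{for all }\mathbf z,\mathbf z'\in\mathcal B .$$

*Proof sketch of Theorem 1.* Replace $W$ by $bW$ and keep the errors. By (1), the gain $\Delta^\ell_\omega$ is the rate at which the disparity $\int C(\mathbf z(y))\,dy$ falls as $b$ increases from $1$. For a self-decomposable quality, this change has the same effect on the laws of the estimates as adding one more independent noise, with the same law in all groups. By convexity, that cannot increase the disparity. Appendices A.1 and A.2 prove the lemma and the theorem. ∎

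In particular, in the model of [1, Section 4.2], which has both bias and differential variance, the losses on the harmful interval of budgets are always repaid at other budgets.

### 3.2. Both conditions are necessary

**Theorem 2.** *Fix $\gamma\in(0,1)$, a quality distribution and a weight $\omega$. The following are equivalent.*

*(i) The $\gamma$-rule has $\Delta_\omega\ge0$ for all sizes and all error laws of two groups.*

*(ii) The same holds for all sizes and all bounded errors.*

*(iii) $W$ is self-decomposable and $\omega$ is admissible.*

*For $\gamma=1$, (ii) still implies that $\omega$ is admissible.*

*Proof sketch.* Errors spread over long intervals fill seats but contribute nothing to (1). We use them to localize (1) near any point of $\mathcal B$. Where a reserve strictly binds, this forces $1/v$ to be concave. Where a reserve is about to bind, it yields a maximum principle for the Fourier multiplier $\xi\varphi'(\xi)/\varphi(\xi)$, with $\varphi$ the characteristic function of $W$. It follows that $\varphi(b\xi)/\varphi(\xi)$ is a characteristic function for $b>1$. Appendix A.3 gives the details. ∎

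No bounded law with a density is self-decomposable. Hence, for uniform or Beta qualities, some errors make the four-fifths rule lose on average. Also, an admissible weight is positive on $(0,1)$, so no guarantee for arbitrary errors can be confined to a smaller range of budgets.

### 3.3. Demographic parity needs less than the four-fifths rule

We now consider total quality. Let $\varphi_G$ be the characteristic function of $N_G$, and let $\rho=|\varphi|^2$.

**Theorem 3.** *For every quality distribution and all errors,*
$$\mathcal T^{\rm dp}-\mathcal T^{\rm obl}=\frac1{2\pi}\sum_{G<H}p_Gp_H\int_0^\infty|\varphi_G(\xi)-\varphi_H(\xi)|^2\;\frac{-\rho'(\xi)}{\xi}\,d\xi ,\tag{4}$$
*where the integral is the limit of the integrals over $[1/n,n]$. Moreover, the following are equivalent.*

*(i) $\mathcal T^{\rm dp}\ge\mathcal T^{\rm obl}$ for all groups and all errors.*

*(ii) The same holds for two groups whose errors are finite mixtures of centered normal laws.*

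*(iii) $|\varphi|$ is nonincreasing on $[0,\infty)$.*

*Proof sketch.* With a linear discount, the utility of a ranking is a sum over pairs of candidates. The gain is therefore a quadratic form in the differences between the error laws, and the Fourier transform diagonalizes it. See Appendix A.4. ∎

Condition (iii) is strictly weaker than self-decomposability. An equal mixture of $\mathcal N(0,1)$ and $\mathcal N(0,2)$ satisfies it. That mixture is not self-decomposable, because self-decomposable laws are infinitely divisible, and an infinitely divisible law with Gaussian tails is normal [11, Sections 15 and 26]. For this quality, demographic parity never loses total quality on average, while the milder four-fifths rule sometimes does.

### 3.4. A sharp bound on the loss for arbitrary qualities

**Theorem 4.** *Fix the group sizes, and let $\lambda>0$ solve $\sum_Gp_G/(\lambda+p_G)=1/2$. For every quality distribution and all errors,*
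$$\mathcal T^{\rm obl}\le\lambda\,\mathcal T^{\rm dp},$$
*and no smaller constant has this property. Moreover, $\lambda\le2-1/K$, with equality for groups of equal size. For two groups,*
$$\lambda=\tfrac12\big(1+\sqrt{1+12p_Ap_B}\big)\le\tfrac32 .$$

*Proof sketch.* A comparison between two candidates is informative when their errors are close. Such coincidences are at most twice as likely across two groups as the geometric mean of their probabilities within each group. Errors on interlaced lattices approach this factor. See Appendix A.5. ∎

## 4. Notable special cases of the general model

### 4.1. Normal errors and unimodal quality

With the errors of [1], a simple shape condition suffices. It holds for all three non-normal laws simulated in [1, Section 5.1]: uniform, Beta(2,5) and Pareto.

**Theorem 5.** *Assume that $W$ is unimodal and that $N_G\sim\mathcal N(-\beta_G,\sigma_G^2)$ with $\sigma_G\ge0$. Then $\mathcal T^{\rm dp}\ge\mathcal T^{\rm obl}$, with equality only if all groups have the same bias and the same variance.*

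*Proof sketch.* The value of a comparison between two candidates is largest when their biases agree. Under unimodality, it is then a strictly convex function of the sum of their variances. See Appendix A.6. ∎

### 4.2. Normal quality and arbitrary errors

For a normal quality, the gain can be read from the distributions of the estimates. Let $f_G$ be the density of $\widehat W_G$, and let $x_G(y)=\mathrm P(\widehat W_G>y)$.

**Corollary 1 (of Lemma 1).** *Assume that $W\sim\mathcal N(\mu,\eta^2)$.*

*(i) For two groups and $\gamma\in(0,1]$, the $\gamma$-rule satisfies*
$$\mathcal T^{\gamma}-\mathcal T^{\rm obl}=\frac{\eta^2p_Ap_B}{\gamma}\left[\int_{\{x_B<\gamma x_A\}}(\gamma f_A-f_B)^2+\int_{\{x_A<\gamma x_B\}}(\gamma f_B-f_A)^2\right].$$
*For $\gamma=1$, this equals $\eta^2p_Ap_B\int(f_A-f_B)^2$.*

*(ii) If the errors have finite variances, then*
$$\int_0^1\log\frac{\mathcal U^{\rm dp}(\alpha)-\mu}{\mathcal U^{\rm obl}(\alpha)-\mu}\,d\alpha\ \ge\ I(G;\widehat W),$$
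*the mutual information between the group and the estimate of a random candidate.*

*Proof.* For bounded measurable $g$, Tweedie's formula reads $\mathrm E[Wg(\widehat W_G)]=-\eta^2\int gf_G'$.

(i) Put $h=\gamma x_A-x_B$. Where $h>0$, we have $V_A=p_Bh$ and $V_B=-p_Ah/\gamma$. This region contributes
$$-\frac{\eta^2p_Ap_B}{\gamma}\int h_+h''=\frac{\eta^2p_Ap_B}{\gamma}\int_{\{h>0\}}(h')^2$$
to (1). The region $x_A<\gamma x_B$ is symmetric, and $V=0$ elsewhere. For $\gamma=1$, note that $f_A=f_B$ almost everywhere on $\{x_A=x_B\}$.

(ii) Let $f=\sum_Gp_Gf_G$, and let $\theta$ and $\theta_G$ be the upper $\alpha$-quantiles of $f$ and $f_G$. Tweedie's formula gives $\alpha\,\mathcal U^{\rm obl}=\eta^2f(\theta)$ and $\alpha\,\mathcal U^{\rm dp}=\eta^2\sum_Gp_Gf_G(\theta_G)$. By concavity of the logarithm and a change of variables, the integral is at least $\sum_Gp_G\int f_G\log f_G-\int f\log f=I(G;\widehat W)$. ∎

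In geometric mean over budgets, demographic parity thus multiplies the advantage over a lottery by at least $e^{I(G;\widehat W)}$.

## 5. Conclusion

The effect of the $\gamma$-rule at one budget depends on the errors, which the decision maker may not know. For admissible weights, its average effect is nonnegative for all errors exactly when the quality is self-decomposable. Demographic parity protects the average total quality for a larger class of qualities, and its loss is bounded outside that class.

These results require a large population, a common quality distribution and errors independent of the quality. They give no guarantee at a single prescribed budget. One case of the characterization also remains open. For demographic parity with admissible weights that are not proportional to $\alpha$, self-decomposability is sufficient, but we have not determined the exact class of qualities.

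## Appendix A. Omitted proofs

Recall that $\mathrm EW=0$. A prime on a random variable denotes an independent copy, and $D=W-W'$.

### A.1. Proof of Lemma 2

Choose $\Psi$ on $[0,1]$ with $\Psi''=v$, and set
$$C(\mathbf z)=\sum_G\ell_G\Psi(r_G)+\Big(1-\sum_G\ell_G\Big)\Psi(a)-\Psi(z).$$
This function is continuous. It vanishes at $0$ and at $p$, where $z$, $a$ and all the $r_G$ coincide.

Removing from $S$ a group with $\ell_G=0$ does not decrease $a_S$. Hence $\mathcal B$ is covered by the closed convex polytopes $\mathcal B_S=\{a=a_S\}$ for which $S$ contains only groups with $\ell_G>0$.

On $\mathcal B_S$, the maximum in (2) at $\alpha=a$ equals $a$ and is attained by $S$. Therefore $z_G\le\ell_Ga$ for $G\in S$, and $z_G\ge\ell_Ga$ for $G\notin S$. So $r_G=z_G/\ell_G$ for $G\in S$, $r_G=a_S$ for $G\notin S$, and
$$C=\sum_{G\in S}\ell_G\Psi(z_G/\ell_G)+\Big(1-\sum_{G\in S}\ell_G\Big)\Psi(a_S)-\Psi(z).$$
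The partial derivatives of this expression are $\Psi'(r_G)-\Psi'(z)=V_G$.

The expression has the form $\sum_ic_i\Psi(t_i)-\Psi(\sum_ic_it_i)$, where $(c_i)$ is a fixed probability vector and the $t_i\in[0,1]$ are linear in $\mathbf z$. Along a segment in $\mathcal B_S$, its second derivative is
$$\sum_ic_iv(t_i)\dot t_i^{\,2}-v\Big(\sum_ic_it_i\Big)\Big(\sum_ic_i\dot t_i\Big)^2 .$$
This is nonnegative, because the Cauchy–Schwarz inequality and the concavity of $1/v$ give
$$\Big(\sum_ic_i\dot t_i\Big)^2\le\Big(\sum_ic_iv(t_i)\dot t_i^{\,2}\Big)\sum_i\frac{c_i}{v(t_i)}\le\frac{\sum_ic_iv(t_i)\dot t_i^{\,2}}{v(\sum_ic_it_i)} .$$

The segment from $\mathbf z$ to $\mathbf z'$ splits into finitely many pieces, each contained in one polytope. The derivative of $C$ along the segment is $V\cdot(\mathbf z'-\mathbf z)$. It is nondecreasing on each piece, and it is continuous because $V$ is. So $C$ is convex along the segment, which proves the lemma. ∎

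### A.2. Proof of Theorem 1

The function $1/v$ is positive and concave on $(0,1)$, so it extends continuously to $[0,1]$. Replacing it by $1/v+\varepsilon$ gives weights that increase to $\omega$ on $(0,1)$ as $\varepsilon\downarrow0$. Since $|\mathcal U^\ell(\alpha)|\le\|W\|_q\,\alpha^{-1/q}$, dominated convergence lets us assume the hypothesis of Lemma 2. Then $V$ is bounded and continuous on $\mathcal B$.

Fix $b>1$. Take $R$, independent of $W$ and of the errors, such that $W+R$ has the law of $bW$. Then $\mathrm E|R|\le(b+1)\mathrm E|W|<\infty$, and
$$z_G^b(y):=p_G\mathrm P(bW+N_G>y)=\mathrm E\,z_G(y-R).$$
Let $c(y)=C(\mathbf z(y))$. Applying Lemma 2 with $\mathbf z'=\mathbf z(y-R)$ and taking expectations gives
$$\sum_GV_G(\mathbf z(y))\,\big(z_G^b(y)-z_G(y)\big)\le\mathrm E\,[c(y-R)-c(y)].\tag{5}$$

We integrate (5) over $[-T,T]$ and let $T\to\infty$. On the right,
$$\int_{-T}^T[c(y-R)-c(y)]\,dy=\int_{-T-R}^{-T}c-\int_{T-R}^{T}c .$$
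This is bounded by $2\|c\|_\infty|R|$, and it tends to $0$ because $c$ vanishes at $\pm\infty$. Its expectation therefore tends to $0$.

On the left, $\int|z_G^b-z_G|\le(b-1)\mathrm E|W|$. Fubini's theorem now yields
$$\sum_Gp_G\,\mathrm E\int_{\widehat W_G}^{\widehat W_G+(b-1)W}V_G(\mathbf z(y))\,dy\le0 .$$
Divide by $b-1$ and let $b\downarrow1$. Dominated convergence gives $\sum_Gp_G\mathrm E[WV_G(\mathbf z(\widehat W_G))]\le0$. By (1), $\Delta^\ell_\omega\ge0$. ∎

### A.3. Proof of Theorem 2

Theorem 1 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). Steps 1 and 2 also apply when $\gamma=1$.

**Step 1: localization.** Let $\mathbf z^0$ be an interior point of $\mathcal B$. Near it, $V_G$ is Lipschitz. Since $r_G$ is piecewise linear, $V_G$ has a one-sided derivative $\dot V_G(\mathbf h)$ at $\mathbf z^0$ in every direction $\mathbf h$.

Let $m_A,m_B$ be finite nonnegative measures with compact support, and put $h_G(y)=\int\mathrm P(W+n>y)\,m_G(dn)$. We claim that
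$$\sum_G\int\mathrm E\big[W\,\dot V_G(\mathbf h(W+n))\big]\,m_G(dn)\le0 .\tag{6}$$

For small $\varepsilon>0$ and large $M$, define bounded errors by
$$p_G\,\mathrm{Law}(N_G)=z_G^0\,\mathrm{Unif}[M,2M]+\varepsilon m_G+\big(p_G-z_G^0-\varepsilon m_G(\mathbb R)\big)\,\mathrm{Unif}[-2M,-M].$$
Let $t_M(y)=\mathrm P(W+U>y)$, with $U$ independent and uniform on $[M,2M]$. Then $z_G^0t_M(y)\le z_G(y)\le p_Gt_M(y)$. Since $v(\alpha)\le\|\omega\|_\infty/\alpha$, the bounds on $z$ and $r_G$ in Section 2.4 give
$$|V_G(\mathbf z(y))|\le\|\omega\|_\infty\log\max_H(p_H/z_H^0),$$
uniformly in $M$ and $y$. Here we set $V_G=0$ where $t_M=0$.

For a bounded function $g$ and an interval $J$ of length $M$, the identity $\mathrm EW=0$ gives
$$\Big|\frac1M\int_J\mathrm E[Wg(W+n)]\,dn\Big|=\Big|\mathrm E\Big[\frac WM\int_J\big(g(W+n)-g(n)\big)dn\Big]\Big|\le2\|g\|_\infty\,\mathrm E\big[|W|\min(1,|W|/M)\big].$$
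So the contribution of the uniform components to (1) vanishes as $M\to\infty$. Also, $\mathbf z(y)\to\mathbf z^0+\varepsilon\mathbf h(y)$ for each $y$. Hence (ii) implies
$$\sum_G\int\mathrm E\big[W\,V_G(\mathbf z^0+\varepsilon\mathbf h(W+n))\big]\,m_G(dn)\le0 .$$
As $\mathrm EW=0$, we may subtract the constants $V_G(\mathbf z^0)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves (6).

**Step 2: the weight is admissible.** Fix $0<t<s<1$ and choose $p_A\in(s,1)$. Write $c=\ell_B$ and take $\mathbf z^0=((1-c)s,\,ct)$. This point is interior, and near it $r_A=z_A/(1-c)$ and $r_B=z_B/c$.

Apply (6) with $m_A=(1-c)u_A\delta_0$ and $m_B=cu_B\delta_0$, where $u_A,u_B\ge0$. With $\bar F(y)=\mathrm P(W>y)$, we have $\mathrm E[W\bar F(W)]=-\mathrm E|D|/4<0$. So (6) becomes
$$(1-c)v(s)u_A^2+c\,v(t)u_B^2\ \ge\ v(\bar s)\,\big((1-c)u_A+cu_B\big)^2,\qquad\bar s=(1-c)s+ct .$$

If $v$ vanishes at $s$ or at $t$, this forces $v(\bar s)=0$. Thus an interval on which $v>0$ cannot end at a zero of $v$ in $(0,1)$. Since $v$ is continuous and not identically zero, $v>0$ on $(0,1)$.

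Taking $u_A=1/v(s)$ and $u_B=1/v(t)$ gives
$$\frac1{v(\bar s)}\ge\frac{1-c}{v(s)}+\frac c{v(t)} .$$
A continuous function that is not concave lies strictly below one of its chords on the whole corresponding open interval. We have excluded this, so $1/v$ is concave.

**Step 3: an inequality for positive parts.** Now let $\gamma<1$ and $p_A=p_B=1/2$. Write $c=\ell_B$ and take $\mathbf z^0=((1-c)/2,\,c/2)$. Because $\ell_A+\ell_B<1$, the reserve of $A$ does not bind near $\mathbf z^0$. There, with $e=cz_A-(1-c)z_B$,
$$r_A=z+\frac{e_+}{1-c},\qquad r_B=z-\frac{e_+}{c}.$$
Every finite signed measure $\nu$ with compact support can be written as $cm_A-(1-c)m_B$. Since $v(1/2)>0$, (6) gives
$$\int\mathrm E\big[W\,(h_\nu)_+(W+n)\big]\,\nu(dn)\le0,\qquad h_\nu(y)=\int\mathrm P(W+n>y)\,\nu(dn).\tag{7}$$

Let $Q$ be a real trigonometric polynomial of period $\tau$, and put
$$h(y)=\mathrm E\,Q(y-W),\qquad Lh(y)=-\mathrm E\big[W\,Q'(y-W)\big].$$
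For an integer $j\ge1$, let $\nu_j$ be minus the distributional derivative of $Q\mathbf 1_{[0,j\tau]}$. It has density $-Q'$ on $[0,j\tau]$ and two atoms of bounded mass. We have $h_{\nu_j}(y)=\mathrm E[(Q\mathbf 1_{[0,j\tau]})(y-W)]$, so for every $w$,
$$\frac1j\int_0^{j\tau}|h_{\nu_j}-h|(w+n)\,dn\le\|Q\|_\infty\,\mathrm E\min\big(\tau,\,|w-W'|/j\big).$$
The right side is bounded and tends to $0$.

Apply (7) to $\nu_j$, divide by $j$ and let $j\to\infty$. This gives $-\int_0^\tau Q'(n)\,\mathrm E[Wh_+(W+n)]\,dn\le0$. Substituting $y=W+n$ and using periodicity, we obtain
$$\int_0^\tau h_+\,Lh\le0 .\tag{8}$$

**Step 4: the quality is self-decomposable.** Let $\xi^*\in(0,\infty]$ be the first positive zero of $\varphi$. On $(-\xi^*,\xi^*)$, define
$$\psi(\xi)=\xi\varphi'(\xi)/\varphi(\xi).$$
This function is continuous, with $\psi(0)=0$ and $\psi(-\xi)=\overline{\psi(\xi)}$. The choice $Q(y)=e^{-i\xi y}/\varphi(\xi)$ gives $h(y)=e^{-i\xi y}$ and $Lh=\psi(\xi)h$. So (8) applies to every real periodic trigonometric polynomial $h$ with frequencies in $(-\xi^*,\xi^*)$, where $L$ acts as the multiplier $\psi$.

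Take $0<\zeta<\xi^*$ and finitely many $\xi_j\in\zeta\mathbb Z$ with $|\xi_j-\xi_k|<\xi^*$. Take complex numbers $c_j$ with $\sum_jc_j=0$, and $\delta>0$. The function
$$g(y)=\Big|\sum_jc_je^{-i\xi_jy}\Big|^2+\delta(1-\cos\zeta y)$$
is nonnegative and vanishes exactly at the multiples of $\tau=2\pi/\zeta$.

Applying (8) to $h=\kappa-g$ gives $\int_0^\tau(\kappa-g)_+Lg\ge0$ for every $\kappa>0$. As $\kappa\downarrow0$, the support of $(\kappa-g)_+$ shrinks to the zeros of $g$. Hence $Lg(0)\ge0$. Letting $\delta\downarrow0$, we find
$$\sum_{j,k}c_j\overline{c_k}\,\psi(\xi_j-\xi_k)\ge0\qquad\text{whenever }\sum_jc_j=0.\tag{9}$$
Since $\zeta$ can be arbitrarily small and $\psi$ is continuous, (9) holds for all real $\xi_j$ with $|\xi_j-\xi_k|<\xi^*$.

The points $(0,\xi/2,\xi)$ with coefficients $(1,-2,1)$ give $\operatorname{Re}\psi(\xi)\ge4\operatorname{Re}\psi(\xi/2)$. If $\xi^*$ were finite, $\operatorname{Re}\psi(\xi)=\xi\,(\log|\varphi|)'(\xi)$ would thus be bounded below on $[\xi^*/2,\xi^*)$. This contradicts $\varphi(\xi^*)=0$. So $\xi^*=\infty$.

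For $b>1$, the function $\chi(\xi)=\int_1^b\psi(s\xi)\,ds/s$ is continuous and Hermitian, vanishes at $0$, and satisfies (9). By Schoenberg's theorem [18, Chapter 3], the exponential of such a function is positive definite. By Bochner's theorem,
$$e^{\chi(\xi)}=\varphi(b\xi)/\varphi(\xi)$$
is then the characteristic function of some variable $R$. Hence $W$ is self-decomposable. ∎

### A.4. Proof of Theorem 3

Define
$$k_{GH}=\mathrm E\big[D\,\mathbf 1\{D>|N_G-N_H'|\}\big].$$
Since $\mathrm EW'=0$, and $D$ is symmetric and has a density,
$$\mathrm E\big[W\mathbf 1\{\widehat W_G>\widehat W_H'\}\big]+\mathrm E\big[W'\mathbf 1\{\widehat W_H'>\widehat W_G\}\big]=\mathrm E\big[D\,\mathbf 1\{D>N_H'-N_G\}\big]=k_{GH}.$$
Use (3) with $v=1$. The position is $z$ for the group-oblivious algorithm and $z_G/p_G$ for demographic parity. Hence
$$\mathcal T^{\rm obl}=\frac12\sum_{G,H}p_Gp_Hk_{GH},\qquad\mathcal T^{\rm dp}=\frac12\sum_Gp_Gk_{GG},\tag{10}$$
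and so
$$\mathcal T^{\rm dp}-\mathcal T^{\rm obl}=\frac12\sum_{G<H}p_Gp_H\,(k_{GG}+k_{HH}-2k_{GH}).\tag{11}$$

For $d>0$, Dirichlet's integrals $\frac2\pi\int_{1/n}^n\sin(\xi d)\cos(\xi x)\,d\xi/\xi$ are bounded uniformly in $n$, $d$ and $x$. They converge to $\mathbf 1\{|x|<d\}$ when $|x|\ne d$. Also, $\rho(\xi)=\mathrm E\cos\xi D$, so $-\rho'(\xi)=\mathrm E[D\sin\xi D]$. Dominated convergence gives
$$k_{GH}=\frac12\mathrm E\big[|D|\,\mathbf 1\{|N_G-N_H'|<|D|\}\big]=\lim_{n\to\infty}\frac1\pi\int_{1/n}^n\operatorname{Re}\big(\varphi_G\overline{\varphi_H}\big)\,\frac{-\rho'(\xi)}{\xi}\,d\xi .$$
Substituting in (11) proves (4). Thus (iii) implies (i), which implies (ii).

Suppose that (iii) fails, so that $\rho'>0$ on an interval $J\subset(0,\infty)$. For a continuous real function $Q$ on $[0,1]$, put $P(t)=t(1-t)Q(t)$ and
$$\mathcal I(Q)=\int_0^\infty P(e^{-\xi^2})^2\,\frac{-\rho'(\xi)}{\xi}\,d\xi .$$
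This functional is continuous in the uniform norm, because $\rho'$ is bounded. It is negative for a nonzero $Q$ supported in $\{e^{-\xi^2}:\xi\in J\}$. By Weierstrass's theorem, it is also negative for some polynomial $Q$.

For that polynomial, $P(t)=\sum_{j\ge1}b_jt^j$ with $\sum_jb_j=0$. Let $N_A$ and $N_B$ be mixtures of the laws $\mathcal N(0,2j)$, with weights proportional to $(b_j)_+$ and to $(-b_j)_+$ respectively. Then $\varphi_A-\varphi_B$ is a positive multiple of $P(e^{-\xi^2})$. So (4) is negative and (ii) fails. ∎

### A.5. Proof of Theorem 4

**A small-ball inequality.** Fix $d>0$. For finite nonnegative measures $m$ and $\tilde m$, write $\langle m,\tilde m\rangle=(m\otimes\tilde m)\{|x-y|<d\}$. We claim that
$$\langle m,\tilde m\rangle\le\langle m,m\rangle+\langle\tilde m,\tilde m\rangle .\tag{12}$$
It suffices to treat finite supports. The general case follows by applying (12) to rescaled empirical measures of independent samples, taking expectations and letting the sample size grow.

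Suppose that two atoms of $m$ are at distance less than $d$. When mass is moved from one to the other, the right side of (12) minus the left side is affine in the amount moved. We can therefore empty one of the two atoms without increasing this difference.

Repeating this for both measures, we may assume that the atoms of each measure are at mutual distances at least $d$. Each atom is then at distance less than $d$ from at most two atoms of the other measure. Summing $m_i\tilde m_j\le(m_i^2+\tilde m_j^2)/2$ over these close pairs proves (12).

**The upper bound.** Apply (12) to $\sqrt t\,\mathrm{Law}(N_G)$ and $\mathrm{Law}(N_H)/\sqrt t$, with $t>0$. Multiply by $d$ and integrate against the law of $D$ on $(0,\infty)$. This gives $k_{GH}\le tk_{GG}+k_{HH}/t$, and hence $k_{GH}\le2\sqrt{k_{GG}k_{HH}}$.

Put $u_G=p_G\sqrt{k_{GG}}$. By (10), the Cauchy–Schwarz inequality and the definition of $\lambda$,
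$$2\mathcal T^{\rm obl}\le2\Big(\sum_Gu_G\Big)^2-\sum_Gu_G^2\le\sum_G\frac{\lambda+p_G}{p_G}u_G^2-\sum_Gu_G^2=2\lambda\mathcal T^{\rm dp}.\tag{13}$$
The concavity of $x\mapsto x/(\lambda+x)$ gives $1/2\le1/(\lambda+1/K)$, with equality for equal sizes. This is the bound $\lambda\le2-1/K$. For $K=2$, the defining equation reduces to $\lambda^2-\lambda=3p_Ap_B$.

**Sharpness.** Number the groups $1,\dots,K$ and fix $d\in(1-1/K,1)$. Put $\pi_G=\lambda/(\lambda+p_G)$. With probability $\pi_G$, let $N_G$ be uniform on $\{j+G/K:1\le j\le n\}$. Otherwise, let it be uniform on $n^2$ further points, each at distance more than $1$ from every other support point of every group. As $n\to\infty$,
$$n\,\mathrm P(|N_G-N_G'|<d)\to\pi_G^2,\qquad n\,\mathrm P(|N_G-N_H'|<d)\to2\pi_G\pi_H\quad(G\ne H).$$

Let $W$ be $\pm d/2$ with equal probabilities, plus an independent uniform variable on $[-\delta,\delta]$. No two support points of the errors are at distance exactly $d$. So, for fixed $n$,
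$$k_{GH}\to\frac d4\,\mathrm P(|N_G-N_H'|<d)\qquad\text{as }\delta\downarrow0 .$$
Let $\delta\downarrow0$ and then $n\to\infty$. The first inequality in (13) becomes tight in ratio. So does the second, because $u_G$ becomes proportional to $p_G/(\lambda+p_G)$. Hence $\mathcal T^{\rm obl}/\mathcal T^{\rm dp}\to\lambda$. ∎

### A.6. Proof of Theorem 5

The difference of two independent copies of a unimodal variable is unimodal [19]. So the density $f_D$ is nonincreasing on $(0,\infty)$. Let $Z$ be an independent standard normal variable with distribution function $\Phi$, and define
$$\Gamma(s)=\mathrm E\big[D\,\mathbf 1\{D>\sqrt s\,|Z|\}\big].$$
This function is continuous on $[0,\infty)$. For $s>0$,
$$\Gamma(s)=\int_0^\infty x\,\big(2\Phi(x/\sqrt s)-1\big)f_D(x)\,dx,\qquad\Gamma'(s)=-\int_0^\infty t^2\,\Phi'(t)\,f_D(t\sqrt s)\,dt .$$
If $0<s_1<s_2$, then $f_D(t\sqrt{s_1})\ge f_D(t\sqrt{s_2})$ for all $t>0$. The inequality is strict on a set of positive measure, because the two sides have different integrals. Thus $\Gamma'$ is strictly increasing and $\Gamma$ is strictly convex.

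For $s\ge0$ and $x>0$, we have $\mathrm P(|\beta+\sqrt sZ|<x)\le\mathrm P(|\sqrt sZ|<x)$, with strict inequality when $x<|\beta|$. Also, $f_D$ is positive near $0$. Hence
$$k_{GH}\le\Gamma(\sigma_G^2+\sigma_H^2)\le\tfrac12\big(\Gamma(2\sigma_G^2)+\Gamma(2\sigma_H^2)\big)=\tfrac12(k_{GG}+k_{HH}).$$
The first inequality is strict if $\beta_G\ne\beta_H$, and the second is strict if $\sigma_G\ne\sigma_H$. The theorem follows from (11). ∎
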